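# Monotonicity Costs Exactly One Item in Entangled Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the entangled Gaussian model, each user rates each item once, with Gaussian noise whose variance depends on the user and is unknown. Call an algorithm *monotone* if raising a rating of an item never lowers the estimate for that item. We show that this requirement costs exactly one item. For every distribution of the variances, every accuracy, and every $m\ge2$, the best monotone algorithm with $m$ items needs as many users as the best unrestricted algorithm with $m-1$ items, up to an absolute constant factor. We give a formula for this number. If $N$ users are needed when the variances are known, then in the worst case monotone algorithms need $\Theta(N^{4/3})$ users with two items, $\Theta(N\log N)$ with three, and $\Theta(N)$ with four or more.

## 1 Introduction

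Suppose a platform collects ratings of a few items from many users, some far more precise than others, and publishes one score per item. A user who revises her rating of an item upward would not expect its score to fall. Can the platform promise this and still make full use of its precise users, without knowing who they are?

Chierichetti, Dasgupta, Kumar, and Lattanzi [5] introduced a model in which this can be asked: user $j$ rates item $i$ with one sample from $N(\mu_i,\sigma_j^2)$. They studied the mean, the median, and the shortest gap between ratings. The first two keep the promise. The third, which is the one able to pick out a handful of experts, does not. On the ratings $0,2,9,10$ it returns a point of $[9,10]$, and if the $10$ is raised to $12$ it returns a point of $[0,2]$.

Later work sharpened the single-item bounds [8, 14, 15, 18]. Compton and Valiant [6] matched the lower bound of Liang and Yuan [14] up to logarithmic factors. They also showed that two items suffice to approach the known-variance error (without the best user) up to such factors, where [5] needed $\Omega(\log n)$ items. Diakonikolas et al. [9] treated high dimensions. Single-item bounds for arbitrary variance profiles, within polylogarithmic factors of the two-point testing rate, appear in [7, 12]. Separately, monotonicity is a classical axiom for measures of location [3], and Feng et al. [10] determined the best asymptotic variance of M-estimators with a monotone score.

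These results do not settle our question, for three reasons.

(i) The near-optimal algorithms decide whom to trust by looking at the ratings of the item being scored.

(ii) A monotone algorithm may treat the other items arbitrarily, and it need not be an M-estimator. It might use an item's ratings indirectly, to help find the experts on the other items.

(iii) Polylogarithmic losses are too coarse. The difference between three and four items turns out to be a single logarithm.

**Main results.** We draw the $\sigma_j$'s independently from an arbitrary distribution $D$, as in the lower bound instance of [5], and count the users needed to estimate each item within $\Delta$ with probability $0.9$. Let $N_m$ be this number for $m$ items, and $N_m^{\uparrow}$ the number for monotone algorithms. We prove that
$$N_m^{\uparrow}=\Theta(N_{m-1})\qquad\text{for all } m\ge2,$$
with constants independent of $D$, $\Delta$, and $m$ (Theorem 5.1). The proof determines both sides up to constants (Theorems 4.1 and 4.2). It also shows that a weighted median, with weights computed from the other items, is an optimal monotone algorithm.

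In terms of the number $N$ of users needed with known variances, the tight worst-case orders are as follows (Corollary 5.1).

| | two items | three items | four or more |
|---|---|---|---|
| unrestricted | $N\log N$ | $N$ | $N$ |
| monotone | $N^{4/3}$ | $N\log N$ | $N$ |

The algorithms in these statements may know $D$ and $\Delta$, but not which user has which variance, and we do not bound their running time. We also give a polynomial-time monotone algorithm that knows neither $D$ nor $\Delta$ and loses one logarithmic factor (Theorem 5.2). We do not determine whether that factor can be removed.

Several of our tools are borrowed. Using one item to filter the users of another, and testing the balance of signs, are ideas from [6]. Our measure of information is in the spirit of the smoothed Fisher information of [11]. Building an estimator from tests follows Le Cam and Birgé [4]. The lower bound combines a second moment argument for a hidden multiscale signal, as in [2], with an adaptation of the proof that monotone Boolean functions have small total influence [17]. The role of three observations per user goes back to Neyman and Scott [16].

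## 2 Preliminaries

Fix $\Delta>0$ and a distribution $D$ on $(0,\infty)$, called the *population*. Draw $\sigma_1,\dots,\sigma_n$ independently from $D$, and then draw independent ratings $x_{ij}\sim N(\mu_i,\sigma_j^2)$ for $i\in[m]$, $j\in[n]$.

DEFINITION 1. (ACCURACY, MONOTONICITY) *An algorithm is* accurate *if $\Pr[|\hat\mu_i-\mu_i|\le\Delta]\ge0.9$ for all $\mu$ and $i$. It is* monotone *if each $\hat\mu_i$ is nondecreasing in each $x_{ij}$ when all other ratings and all random bits are fixed.*

Let $N_m$ be the least $n$ that admits an accurate algorithm, and $N_m^\uparrow$ the least $n$ that admits an accurate monotone one. Let $N_*$ be the least $n$ for a single item when the $\sigma_j$'s are revealed. With known variances extra items can be simulated, so $N_*\le N_m\le N_m^\uparrow$.

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, $|\cdot|$ is the Euclidean norm, and $\Phi$ is the standard normal distribution function. Throughout, $d\in\{1,2,3\}$, and $\phi_s$ is the density of $N(0,s^2I_d)$. Let $\sigma\sim D$ and $g\sim N(0,I_d)$ be independent. For $r>0$, write $\sigma\vee r=\max(\sigma,r)$ and $b_r=\min(1,r/\sigma)$, and define
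$$f_r(v)=E[\phi_{\sigma\vee r}(v)],\quad q_r(v)=E[b_r\phi_{\sigma\vee r}(v)],\quad a_r=\frac{q_r}{f_r},\quad I(r)=\int\frac{q_r^2}{f_r}.$$
Here $b_r$ measures a user's expertise at scale $r$, and $a_r$ predicts it from $d$ ratings. Indeed, for $V=(\sigma\vee r)g$ we have $a_r(V)=E[b_r\mid V]$, so
$$I(r)=E[a_r(V)^2]=E[b_ra_r(V)]=\max_w\frac{E[b_rw(V)]^2}{E[w(V)^2]}.\tag{2.1}$$
The conditional law of $\sigma\vee r$ given $V=v$ increases with $|v|$ in the likelihood ratio order. Hence $a_r(v)\in(0,1]$ is a nonincreasing function of $|v|$.

Our bounds are stated in terms of
$$\Gamma_d=\sup_{t\in\{\Delta,\Delta/2,\Delta/4,\dots\}}\ \inf_{l\ge1}\ \frac1l\sum_{k=0}^{l-1}I(2^kt).\tag{2.2}$$
Since $E[b_r]^2\le I(r)\le1$, we have $\Gamma_d>0$, and $I(r)\to1$ as $r\to\infty$.

We also use
$$p(r)=\Pr[\sigma\le r],\qquad B(r)=E[b_r^d],\qquad z(r)=p(r)^2/B(r).$$
Since $\phi_s\ge(r/s)^d\phi_r$ for $s\ge r$, we have
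$$B(r)\phi_r(v)\le f_r(v)\le B(r)\phi_r(0),\qquad a_r(v)\ge e^{-|v|^2/2r^2}a_r(0).\tag{2.3}$$

Besides the usual concentration bounds, we need four standard facts.

- *Chebyshev's association inequality.* A nondecreasing and a nonincreasing function of the same real random variable have nonpositive covariance.
- *Anderson's inequality* [1]. If $w\ge0$ is nonincreasing in $|v|$, then $E[w(sg-\delta)]\le E[w(sg)]$.
- *The Mecke formula* [13]. For a Poisson process $\Pi$ with intensity $\rho$, and $F\ge0$,
$$E\sum_{y_1,\dots,y_k\in\Pi\text{ distinct}}F(y,\Pi)=\int E[F(y,\Pi\cup\{y_1,\dots,y_k\})]\prod_i\rho(y_i)\,dy.$$
- *A maximal inequality.* For a unit-rate Poisson counting process $P$, we have $\Pr[\sup_{u>0}P(u)/u>100]\le0.01$. This is Doob's inequality for the reverse martingale $P(u)/u$.

## 3 Warm-up cases

We begin with three situations in which there is no need to search for the experts. In the first, the variances are known. Let $J=E[b_\Delta^2]$.

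LEMMA 3.1. $N_*\gtrsim1/J$.

*Proof.* Given the variances, the total variation distance between the ratings under $\mu=2\Delta$ and under $\mu=-2\Delta$ is at most $\min(1,2\sqrt S)$, where $S=\sum_j\Delta^2/\sigma_j^2$. Its expectation is at most $2\sqrt{E\min(1,S)}\le2\sqrt{nJ}$. Accuracy requires it to be at least $0.8$. ■

In the second, the qualities of $d$ items are known up to an error $\delta$ of order $r$. Then $a_r$ is a good weight to give a user.

LEMMA 3.2. *Let $\delta\in\mathbb R^d$ and $u=\sigma g-\delta$.*

*(a) $E[a_r(u)^2]\lesssim I(r)$.*

*(b) If $|\delta|\le2r$, then $E[b_ra_r(u)]\gtrsim I(r)$.*

*(c) Let $M=-E[\operatorname{sign}(u_1)a_r(u)]$. If $\delta_1\le0$, then $M\le0$. If $\delta_1\ge r/2$ and $|\delta|\le2r$, then $M\gtrsim I(r)$.*

*Proof.* For (a), condition on $\sigma$. If $\sigma>r$, apply Anderson's inequality. If $\sigma\le r$, then $a_r(u)^2\le a_r(0)^2\lesssim E[a_r(rg)^2]$ by (2.3). Now use (2.1).

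Let $\alpha=1/(4e)$. We claim that if $\delta_1\ge0$ and $|\delta|\le2r$, then
$$E[b_ra_r(u)\,;\,u_1\le-\alpha\sigma]\ \gtrsim\ E[b_ra_r(V)\,;\,g_1\le-\alpha]\ \ge\ I(r)/4.\tag{3.1}$$

For the first inequality, condition on $\sigma$ again. If $\sigma>r$, the density of $u$ is
$$\phi_\sigma(u)\exp(-u\cdot\delta/\sigma^2-|\delta|^2/2\sigma^2).$$
On $u_1<0$, its average over the two signs of $(u_2,\dots,u_d)$ is at least $e^{-2}\phi_\sigma(u)$. If $\sigma\le r$, then with constant probability $|g|\le1$ and $g_1\le-\alpha$. In that event $u_1\le-\alpha\sigma$ and $|u|\le3r$, so $a_r(u)\gtrsim a_r(0)$.

For the second inequality, let
$$q'(v)=E[b_r\phi_{\sigma\vee r}(v)\,;\,|v_1|<\alpha(\sigma\vee r)],\qquad\tilde v=(v_1/\alpha,v_2,\dots,v_d).$$
Then $q'(v)\le\sqrt e\,q_r(\tilde v)$ and $f_r(v)\ge f_r(\tilde v)$, so $\int q'^2/f_r\le e\alpha I(r)=I(r)/4$. By Cauchy–Schwarz,
$$E[b_ra_r(V)\,;\,|g_1|<\alpha]=\int q_rq'/f_r\le I(r)/2.$$
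Together with (2.1) and the symmetry of $g_1$, this proves (3.1).

Part (b) follows, since we may assume $\delta_1\ge0$ by symmetry. For (c), reflecting $u_1$ gives
$$M=E\big[a_r(u)\big(1-e^{-2\delta_1|u_1|/\sigma^2}\big)\,;\,u_1<0\big].$$
This is nonpositive if $\delta_1\le0$. If $\delta_1\ge r/2$, the factor in parentheses is nonnegative, and on $u_1\le-\alpha\sigma$ it is at least $1-e^{-\alpha r/\sigma}\gtrsim b_r$. Apply (3.1). ■

In the third situation there are $d+1$ items, and no user is more precise than $r$. Write a user's ratings as $(x,v)\in\mathbb R\times\mathbb R^d$ and call $x$ the *target* rating. The next lemma explains why one item is lost: the data have $d+1$ coordinates, but the bound involves only the $d$-dimensional quantity $I(r)$.

LEMMA 3.3. *Suppose $\sigma\ge r$ almost surely. Let $A\in[0,1]$ be a function of the ratings of $k$ users that is nondecreasing in each target rating. Then $E[A]$, as a function of the qualities in $\mathbb R^{d+1}$, is Lipschitz with constant $2\sqrt{kI(r)}/r$.*

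*Proof.* By translation, it suffices to bound the derivative at the origin along a unit vector $e$. User $j$ has ratings $\sigma_jG_j$, with $G_j$ standard normal in $\mathbb R^{d+1}$. Let $h_j(x,v)$ be the expectation of $A-E[A]$ when these ratings are set to $(x,v)$. Differentiating the Gaussian densities gives
$$\partial_eE[A]=\sum_jE[h_j(\sigma_jG_j)\,(G_j\cdot e)/\sigma_j].$$
The $h_j$'s are mutually orthogonal projections of $A-E[A]$, so $\sum_j\|h_j\|_2^2\le1/4$.

Fix $j$, drop it from the notation, and write $G=(g_0,g)$ and $v=\sigma g$. For $x\ge0$, let
$$H(x,v)=\max(|h(x,v)|,|h(-x,v)|).$$
Since $h$ is monotone in $x$, the function $H$ is nondecreasing in $x$. Also $E[H(\sigma|g_0|,v)^2]\le2\|h\|_2^2$. The absolute value of the $j$th term, multiplied by $r$, is at most
$$E\Big[H(\sigma|g_0|,v)\cdot\frac r\sigma\Big(|g_0|+\frac{|v|}\sigma\Big)\Big].$$
Given $(g_0,v)$, the first factor is nondecreasing in $\sigma$ and the second is nonincreasing. By the association inequality and then Cauchy–Schwarz, the expression is at most
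$$\sqrt2\,\|h\|_2\,\big\||g_0|a_r(v)+w(v)\big\|_2,\qquad\text{where } w(v)=E[b_r|g|\mid v].$$

Conditional Cauchy–Schwarz gives $w(v)^2\le a_r(v)E[b_r|g|^2\mid v]$. Given $\sigma$, the value $a_r(\sigma g)$ is nonincreasing in $|g|$. Using the association inequality once more,
$$E[w^2]\le E[b_ra_r(\sigma g)|g|^2]\le d\,I(r).$$
Summing over $j$ yields $r|\partial_eE[A]|\le(1+\sqrt d)\sqrt{kI(r)/2}\le2\sqrt{kI(r)}$. ■

## 4 Few items

In this section we prove that $N_d\asymp N^\uparrow_{d+1}\asymp1/\Gamma_d$ for $d\in\{1,2,3\}$. Both directions need a comparison of neighboring scales.

LEMMA 4.1. *We have $z(r)\lesssim I(r)\lesssim I(r/2)$, and $I(r)\le I(2r)/2+O(z(2r))$.*

*Proof.* Since $q_r\ge p(r)\phi_r$, inequality (2.3) gives $I(r)\ge z(r)\int\phi_r^2/\phi_r(0)=2^{-d/2}z(r)$.

The population $\sigma\vee(r/2)$ has the same $a_r$ and $I(r)$ as $\sigma$. Apply Lemma 3.2(a,b) to it with $\delta=0$, and take $w=a_r$ in (2.1) at scale $r/2$. Since $b_{r/2}\ge b_r/2$, we get $I(r/2)\gtrsim I(r)$.

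Finally, let $X=2^dp(2r)\phi_{2r}$. Splitting the users at $\sigma=2r$ shows that $q_r\le q_{2r}/2+X$ and $f_r+X\ge f_{2r}$. Since $q_r\le f_r$,
$$\frac{q_r^2}{f_r}\le\frac{(q_r+X)^2}{f_r+X}\le\frac{q_{2r}^2}{2f_{2r}}+\frac{8X^2}{f_{2r}}.$$
By (2.3), $\int X^2/f_{2r}\le4^dz(2r)$. ■

### 4.1 Algorithms

We first give an unrestricted algorithm for $d$ items. Let $\nu\in\mathbb R^d$ be their qualities and $v_j\in\mathbb R^d$ the ratings of user $j$.

Choose $t\le\Delta$ for which the infimum in (2.2) is at least $\Gamma_d/2$. In particular $I(t)\ge\Gamma_d/2$. Let $s=t/8$ and $s_k=2^ks$. By Lemma 4.1, each of $I(s_0),I(s_1),I(s_2)$ is $\gtrsim I(t)$. Summing the last inequality of that lemma, we obtain for every $l\ge0$
$$(l+1)\Gamma_d\ \lesssim\ \sum_{k=0}^lI(s_k)\ \lesssim\ I(s_l)+Z_l,\qquad\text{where } Z_l=\sum_{k=0}^lz(s_k).\tag{4.1}$$

We use one test for each term on the right. A test takes a candidate $\theta\in s\mathbb Z^d$, a signed coordinate direction $e$, and a level $l$. Below, $\kappa>0$ is a small absolute constant.

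DEFINITION 2. (SIGN TEST) *Let $r=s_l$ and $u_j=v_j-\theta-re$. Pass if $-\sum_j\operatorname{sign}(u_j\cdot e)\,a_r(u_j)\ge\kappa nI(r)$.*

DEFINITION 3. (BOX TEST) *With the first coordinate taken along $e$, let*
$$R_k=\theta+[-s,\,8s_k-s)\times[-2s_k,2s_k]^{d-1}.$$
*Halve $R_k$ along $e$. Let $n_k$ be the number of $v_j$'s in $R_k$, and $Y_k$ the number in its lower half minus the number in its upper half. Let $\beta_k=\kappa p(s_k)/B(s_k)$. Pass if*
$$S_l:=\sum_{k=0}^l\big(\beta_kY_k-\beta_k^2n_k/2\big)\ \ge\ \kappa^3nZ_l.$$

> **Algorithm** *(unrestricted, $d$ items)*
>
> **Input:** Rating vectors $v_1,\dots,v_n$.
>
> **Output:** An estimate $\hat\nu$.
>
> 1. At level $l$, use the Sign Test if $I(s_l)\ge Z_l$, and the Box Test otherwise.
> 2. In a fixed enumeration of $s\mathbb Z^d$, output the first candidate that passes at all levels and in all directions. Output $0$ if there is none.

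LEMMA 4.2. *If $n\ge K/\Gamma_d$ for a large absolute constant $K$, then $\|\hat\nu-\nu\|_\infty\le t$ with probability at least $0.99$.*

*Proof.* Fix a candidate within $s/2$ of $\nu$ in every coordinate, and call it *near*. Call $\theta$ *far* for $(e,l)$ if $(\nu-\theta)\cdot e\ge8s_l$. We show that far candidates fail and the near one passes.

In the Sign Test, apply Lemma 3.2 with $\delta=\theta+re-\nu$ and with $e$ as the first coordinate. The summands are bounded by $1$ and have second moment $O(I(r))$. Their mean is nonpositive for a far candidate, and at least $2\kappa I(r)$ for the near one. By Bernstein's inequality, each error has probability $e^{-\Omega(nI(r))}$.

In the Box Test, $R_{k-1}$ lies in the lower half of $R_k$. Reveal which users belong to $R_l$, then to its lower half, then to $R_{l-1}$, and so on. Once the members of $R_k$ are revealed, $Y_k$ is a sum of $n_k$ independent signs with a common deterministic mean.

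For a far candidate, the density of $v_j$ increases along $e$ throughout $R_l$, so these means are nonpositive. Hoeffding's lemma gives $E[e^{S_l}]\le1$. The test therefore passes with probability at most $e^{-\kappa^3nZ_l}$.

Now take the near candidate, and let $P_k=\Pr[v_j\in R_k]$. The box has sides $O(s_k)$, and its lower half contains $\nu+[0,2s_k]\times[-s_k,s_k]^{d-1}$. Hence $P_k\asymp B(s_k)$. For every value of $\sigma$, the lower half is at least as likely as the upper half, and for $\sigma\le s_k$ it is more likely by an absolute constant. So for small $\kappa$ the signs have mean at least $\beta_k$. With $W_l=\sum_{k\le l}\beta_k^2n_k$, Hoeffding's lemma gives $E[e^{-S_l/2+W_l/8}]\le1$. Thus, except with probability $e^{-\kappa^3nZ_l}$,
$$S_l\ge W_l/4-2\kappa^3nZ_l.\tag{4.2}$$

To bound $W_l$, for each $i\ge0$ apply the Chernoff bound to the first box with $nP_k\ge100\cdot2^i$, if there is one. With probability at least $0.999$, all of these boxes, in all directions, receive at least half their expected count. Since the boxes are nested, this implies $n_k\ge nP_k/4-25$ for every $k$. Hence, for an absolute constant $c>0$,
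$$W_l\ge c\kappa^2nZ_l-25(l+1).$$
Whenever the Box Test is used, (4.1) gives $nZ_l\gtrsim K(l+1)$. Choosing $\kappa$ small and then $K$ large, we get $W_l\ge12\kappa^3nZ_l$, and the test passes by (4.2).

Apart from the event of probability $0.001$ just excluded, (4.1) shows that each error at level $l$ has probability $e^{-\Omega(K(l+1))}$. There are $O(2^{dl})$ candidates with $8s_l\le\|\theta-\nu\|_\infty<16s_l$, and each is far for $(e,l)$ for some $e$. By a union bound, with probability $0.99$ the near candidate passes every test and every candidate at distance at least $8s=t$ fails one. ■

We now add an item and obtain a monotone algorithm.

> **Algorithm** *(monotone, $d+1$ items)*
>
> **Input:** The ratings of $2n$ users, and an item $i$. Let $v_j$ be user $j$'s ratings of the other $d$ items.
>
> **Output:** An estimate $\hat\mu_i$.
>
> 1. Run the unrestricted algorithm on $v_1,\dots,v_n$ to get $\hat\nu$.
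> 2. Give each user $j>n$ the weight $w_j=a_t(v_j-\hat\nu)$.
> 3. Output the lower weighted median of $\{x_{ij}:j>n\}$.

THEOREM 4.1. *For $d\in\{1,2,3\}$, both $N_d$ and $N^\uparrow_{d+1}$ are $O(1/\Gamma_d)$.*

*Proof.* The bound on $N_d$ is Lemma 4.2. The second algorithm is monotone because its weights do not depend on the ratings of item $i$.

Condition on a value of $\hat\nu$ with $|\hat\nu-\nu|\le2t$; this inequality holds with probability at least $0.99$. The output is within $t\le\Delta$ of $\mu_i$ if both sums
$$\sum_{j>n}w_j\operatorname{sign}\big(t\pm(x_{ij}-\mu_i)\big)$$
are positive. Given $\sigma_j$ and $v_j$, each sign has mean $2\Phi(t/\sigma_j)-1\gtrsim\min(1,t/\sigma_j)$. By Lemma 3.2(a,b), each summand has mean $\Omega(I(t))$ and second moment $O(I(t))$. Since $nI(t)\ge K/2$, Chebyshev's inequality completes the proof. ■

### 4.2 Lower bounds

Lemma 3.3 handles the users with $\sigma>r$, whom we call *coarse*. The remaining *fine* users may form a cluster that is easy to see in $d+1$ dimensions. The idea is to raise their target ratings until they resemble those of coarse users. This moves a monotone estimate in a known direction, and afterwards the cluster is as hard to find as in $d$ dimensions.

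LEMMA 4.3. *There is an absolute constant $\epsilon>0$ for which the following holds. Suppose that*
$$\lambda\sum_{i=0}^{l-1}I(2^{-i}r)\le\epsilon l\qquad\text{for all }l\ge1.\tag{4.3}$$
*Let $A$ map finite subsets of $\mathbb R\times\mathbb R^d$ to $[0,1]$ and be nondecreasing in the target rating of each point. Let $\xi$ be uniform in the ball of radius $r/2$ in $\mathbb R^d$. Let $\bar A(\theta)$ be the expectation of $A$ on the ratings of $\mathrm{Poisson}(\lambda)$ users when the qualities are $\theta+(0,\xi)$. Then $|\bar A(\theta)-\bar A(\theta')|\le0.1$ whenever $|\theta-\theta'|\le4r$.*

*Proof.* Write $p=p(r)$ and $B=B(r)$. If $p\ge B/2$, then $\lambda p\le2\lambda z(r)\lesssim\epsilon$ by Lemma 4.1. Replacing every $\sigma$ by $\sigma\vee r$ then changes the data with probability $O(\epsilon)$, and Lemma 3.3 gives the claim. So assume $p<B/2$.

*Moving the coarse users.* Let $C_\theta$ be the Poisson process of coarse ratings when the qualities are $\theta$. It is independent of the fine ratings. We have
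$$E[\phi_\sigma\,;\,\sigma>r]\ge(B-p)\phi_r\ge p\phi_r,$$
so this density is at least $f_r/2$. The population $D$ conditioned on $\sigma>r$ therefore has information at most $2I(r)/(1-p)$ at scale $r$. The expected number of coarse users is $\lambda(1-p)$.

Apply Lemma 3.3 conditionally on the number of coarse users and on all other points. It shows that translating the coarse users by $O(r)$ changes the expectation of $A$ by $O(\sqrt\epsilon)$. It thus suffices to prove, for every $\theta$, that
$$|\bar A(\theta)-E[A(C_\theta)]|\le0.01+O(\sqrt\epsilon).\tag{4.4}$$
We may take $\theta=0$. At a further cost of $O(\sqrt\epsilon)$, replace $C_{(0,\xi)}$ by $C_0$, so that only the fine users depend on $\xi$.

*Raising the fine users.* Let $\sigma'$ have law proportional to $(r/\sigma)^d\,dD(\sigma)$ on $(r,\infty)$. Let $\psi$ be the density of $\sigma'g_0$, where $g_0\sim N(0,1)$ is independent. The intensity of $C_0$ satisfies
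$$\rho(x,v)\ge\lambda(B/2)\,\psi(x)\phi_r(v).\tag{4.5}$$
Replace the target rating $\sigma g_0$ of each fine user by $\sigma'|g_0|$, using a fresh $\sigma'$ for each. This can only increase $A$. The new target ratings have density $\psi_+\le2\psi$.

We will show that the resulting process is within $0.01+O(\sqrt\epsilon)$ of $C_0$ in total variation. This gives one side of (4.4). Using $-\sigma'|g_0|$ in the same argument gives the other.

*The second moment.* Condition on the standard deviations $\sigma_1,\dots,\sigma_k$ of the fine users. By the maximal inequality, with probability at least $0.99$, for every $y\le r$ at most $100\lambda p(y)$ of them are at most $y$. We assume this. Integrating over level sets, every nonincreasing $h\ge0$ then satisfies
$$\sum_{j=1}^kh(\sigma_j)\le100\lambda\,E[h(\sigma)\,;\,\sigma\le r].\tag{4.6}$$

Given $\xi$, fine user $j$ has density $\gamma_{j,\xi}(x,v)=\psi_+(x)\phi_{\sigma_j}(v-\xi)$. By the Mecke formula, the likelihood ratio of the whole process with respect to $C_0$ is
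$$L_\xi=\sum_{y_1,\dots,y_k\text{ distinct}}\ \prod_j\frac{\gamma_{j,\xi}(y_j)}{\rho(y_j)},$$
where the sum is over points of the configuration.

Let $\xi'$ be an independent copy of $\xi$. Expand $L_\xi L_{\xi'}$ according to which points the two tuples share, and apply the Mecke formula again. The result is a sum over partial matchings $\mathcal M$ between two copies of $[k]$:
$$E_{C_0}[L_\xi L_{\xi'}]=\sum_{\mathcal M}\prod_{(i,j)\in\mathcal M}Q_{ij}\le\prod_i\Big(1+\sum_jQ_{ij}\Big),\qquad Q_{ij}=\int\frac{\gamma_{i,\xi}\gamma_{j,\xi'}}\rho.$$

Let $u=|\xi-\xi'|\le r$ and $\tau^2=\sigma_i^2+\sigma_j^2$. The product $\phi_{\sigma_i}(v-\xi)\phi_{\sigma_j}(v-\xi')$ equals $\phi_\tau(\xi-\xi')$ times a Gaussian density in $v$. That density has variance at most $r^2/2$ per coordinate and a mean of norm at most $r/2$, so its integral against $1/\phi_r$ is $O(r^d)$. Also $\phi_\tau(\xi-\xi')\lesssim\max(\tau,u)^{-d}$. By (4.5),
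$$Q_{ij}\lesssim\frac1{\lambda B}\Big(\frac r{\max(\sigma_i,\sigma_j,u)}\Big)^d.$$

For $y\le r$, define the nonincreasing function
$$U(y)=B+E[(r/(\sigma\vee y))^d\,;\,\sigma\le r].$$
Apply (4.6) to the sum over $j$ and then to the sum over $i$, using $\ln(1+Cx)\le C\ln(1+x)$ for $C\ge1$. We get
$$\ln E_{C_0}[L_\xi L_{\xi'}]\lesssim\lambda\,E\Big[\ln\frac{U(\sigma\vee u)}B\,;\,\sigma\le r\Big].\tag{4.7}$$

*Summing over scales.* Let $r_i=2^{-i}r$. We have $U(r_i)\ge2^{id}B(r_i)$ and $U(r_{i+1})-U(r_i)\le2^{(i+1)d}p(r_i)$. Hence
$$\ln\frac{U(r_{i+1})}{U(r_i)}\le2^d\frac{p(r_i)}{B(r_i)},\qquad\text{and also}\qquad\ln\frac{U(r)}B\le\frac pB.$$
If $u\ge r_l$ with $l\ge1$, and $\sigma\le r$, telescoping gives
$$\ln\frac{U(\sigma\vee u)}B\le\frac pB+2^d\sum_{i=0}^{l-1}\mathbf 1[\sigma\le r_i]\frac{p(r_i)}{B(r_i)}.$$
So the right side of (4.7) is $O(\lambda\sum_{i<l}z(r_i))$, which is $O(\epsilon l)$ by Lemma 4.1 and (4.3).

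Finally, $\Pr[u\le r_{l-1}]\le2^{2-l}$. The $\chi^2$-divergence from $C_0$ of the mixture over $\xi$ is therefore
$$E_{\xi,\xi'}E_{C_0}[L_\xi L_{\xi'}]-1\le\sum_{l\ge1}2^{2-l}\big(e^{O(\epsilon l)}-1\big)=O(\epsilon).$$
The total variation distance is thus $O(\sqrt\epsilon)$, which proves (4.4). ■

It remains to find a scale at which (4.3) holds.

THEOREM 4.2. *For $d\in\{1,2,3\}$, both $N_d$ and $N^\uparrow_{d+1}$ are $\Omega(1/\Gamma_d)$.*

*Proof.* Suppose an accurate algorithm uses $n\le\epsilon/(20\Gamma_d)$ users. Since $n\ge1$, we have $2\Gamma_d<1$. Define $(T_k)_{k\in\mathbb Z}$ by $T_0=0$ and $T_{k+1}-T_k=I(2^k\Delta)-2\Gamma_d$. Then $T_k\to\infty$ as $k\to\infty$.

By (2.2), every $k\le0$ has some $k'>k$ with $T_{k'}<T_k$. Hence $T$ attains its global minimum at some $k^*\ge1$. Let $r=2^{k^*-1}\Delta\ge\Delta$ and $\lambda=10n$. The inequalities $T_{k^*}\le T_{k^*-l}$ give (4.3).

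Given $\mathrm{Poisson}(\lambda)$ users, run the algorithm on $n$ of them, chosen uniformly and in random order. Output $0$ if there are too few, which happens with probability below $0.01$.

For a monotone algorithm on $d+1$ items, let $A$ be the probability that its estimate for the target item is positive. For an unrestricted algorithm on $d$ items, run it on the non-target items, and let $A$ be the probability that its first estimate is positive. In both cases $A$ is nondecreasing in the target ratings.

Let $e$ be the coordinate vector of the item being estimated. Accuracy gives $\bar A(2re)\ge0.89$ and $\bar A(-2re)\le0.1$, contradicting Lemma 4.3. ■

## 5 Any number of items

We can now prove the main result.

THEOREM 5.1. *For every population $D$, every $\Delta>0$, and every $m\ge2$, we have $N_m^\uparrow\asymp N_{m-1}$. For $m\ge4$, both are $\asymp N_*\asymp1/J$.*

*Proof.* For $m\le4$, the first claim follows from Theorems 4.1 and 4.2.

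For $d=3$, take $w(v)=r/|v|$ in (2.1). Since $E[|g|^{-1}]=\sqrt{2/\pi}$ and $E[|g|^{-2}]=1$, we get $I(r)\ge(2/\pi)E[b_r^2]$. As $b_r$ is nondecreasing in $r$, this gives $\Gamma_3\gtrsim J$.

Extra items can be ignored. So for $m\ge4$, both $N_m^\uparrow$ and $N_{m-1}$ are at least $N_*$ and at most $O(1/\Gamma_3)=O(1/J)$. Lemma 3.1 completes the proof. ■

### 5.1 Comparison with known variances

With two or three items, monotone algorithms fall short of the known-variance bound. The exponent $4/3$ below is the one implicit in the unrestricted single-item results of [6, 14].

COROLLARY 5.1. *We have $N_2^\uparrow\lesssim N_*^{4/3}$ and $N_3^\uparrow\lesssim N_*\ln(2N_*)$. Each bound is attained, up to a constant, by populations with arbitrarily large $N_*$.*

*Proof.* Let $r\ge\Delta$ and $J_r=E[b_r^2]\ge J$. Since $\Gamma_d\ge\inf_{r\ge\Delta}I(r)$, it suffices for the upper bounds to bound $I(r)$ from below.

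For $d=1$, take $w(v)=\min(1,r/|v|)$ in (2.1). The event $|g|\le1$ shows that $E[b_rw(V)]\gtrsim J_r$. By (2.3), $E[w(V)^2]\lesssim B(r)=E[b_r]\le\sqrt{I(r)}$. Hence $I(r)\gtrsim J_r^{4/3}\ge J^{4/3}$.

For $d=2$, use the same $w$ restricted to $|v|\le2r/\sqrt{J_r}$. Users with $b_r\ge\sqrt{J_r}/2$ contribute at least $3J_r/4$ to $E[b_r^2]$, so again $E[b_rw(V)]\gtrsim J_r$. Now $B(r)=J_r$, and (2.3) gives $E[w(V)^2]\lesssim J_r\ln(2/J_r)$. Hence $I(r)\gtrsim J/\ln(2/J)$.

For tightness, let $\Delta=1$. If $\sigma\ge1$ almost surely, then $I(t)=t^2I(1)$ for $t\le1$, so $\Gamma_d\le I(1)$.

For $d=1$, let $\sigma=1$ with probability $p$, and $\sigma=p^{-2/3}$ otherwise. Then $J\asymp p$, $B(1)\ge p^{2/3}$, and $q_1\le p\phi_1+p^{2/3}f_1$. By (2.3), $I(1)\le4p^{4/3}$.

For $d=2$, let $\sigma=2^k$ with probability $4^k(L-k+1)/Z$ for $0\le k\le L$, where $Z\asymp4^L$ is the normalizing constant. Then $J\asymp L^2/Z$. On the shell $2^{k-1}<|v|\le2^k$ (the unit disc when $k=0$), summing over the components gives
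$$f_1(v)\gtrsim(L-k+1)^2/Z,\qquad q_1(v)\lesssim2^{-k}(L-k+1)/Z.$$
Each shell thus contributes $O(1/Z)$ to $I(1)$. So does the region $|v|>2^L$, on which $a_1\lesssim2^{-L}$ because $a_1$ is nonincreasing. Hence $I(1)\lesssim L/Z\lesssim J/\ln(2/J)$. ■

### 5.2 Unknown population

The weights used in Section 4.1 depend on $D$, but they always decrease with the distance from a center. We can therefore try every center and group the users by rank.

> **Algorithm** *(monotone, unknown population)*
>
> **Input:** The ratings of $n$ users, and an item $i$. Let $v_j$ be user $j$'s ratings of $d=\min(m-1,3)$ other items.
>
> **Output:** An estimate $\hat\mu_i$.
>
> 1. For each open cell in the arrangement of perpendicular bisectors of the distinct $v_j$'s, order the users by their distance from a point of the cell, breaking ties by index.
> 2. In each order, let block $k\ge0$ consist of the positions in $[2^k,2^{k+1})$.
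> 3. For a threshold $y$, let $Y_k(y)$ be the number of users in block $k$ with $x_{ij}\ge y$, minus the number with $x_{ij}<y$.
> 4. Accept $y$ if $\sum_k2^{-k}\max(Y_k(y),0)^2\ge32\ln n$ in some order.
> 5. Output the largest accepted rating of item $i$, or its smallest rating if none is accepted.

THEOREM 5.2. *The algorithm above is monotone and runs in polynomial time. For every $D$, $\Delta$, and $m\ge2$, it is accurate whenever $n\ge CN_m^\uparrow\ln(2N_m^\uparrow)$, where $C$ is an absolute constant.*

*Proof.* There are at most $n^6$ orders. They can be listed in polynomial time and do not depend on the ratings of item $i$. The accepted thresholds form either the empty set or an interval $(-\infty,y]$ ending at a rating. Raising a rating can only enlarge this set, so the algorithm is monotone.

At $y=\mu_i$, the signs are uniform and independent of the $v_j$'s. Hence $E[\exp(2^{-k}Y_k^2/4)]\le\sqrt2$ for each block, and a fixed order accepts $\mu_i$ with probability at most $\sqrt{2n}\,n^{-8}$. By a union bound, no $y\ge\mu_i$ is accepted, except with probability $O(n^{-3/2})$.

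Now take $t\le\Delta$ with $I(t)\ge\Gamma_d/2$, let $y=\mu_i-t$, and order the users by $|v_j-\nu|$, where $\nu$ is the true mean of the $v_j$'s. Almost surely this is one of the listed orders. Given the $v_j$'s, the signs are independent with means
$$\eta_j=E[2\Phi(t/\sigma_j)-1\mid v_j].$$
These are nonincreasing along the order, by the likelihood ratio argument of Section 2. Lemma 3.2(a,b) with $\delta=0$ and Cauchy–Schwarz give $E[\eta_j^2]\gtrsim I(t)$. By the Chernoff bound, $\sum_j\eta_j^2\gtrsim n\Gamma_d$ except with probability $e^{-\Omega(n\Gamma_d)}$.

Let $M_k$ be the sum of the $\eta_j$'s in block $k$, and let $Q^2=\sum_k2^{-k}M_k^2$. Every $\eta_j$ in block $k+1$ is at most $2^{-k}M_k$, so $\sum_j\eta_j^2\le3Q^2$. By Cauchy–Schwarz, the square root of the statistic in Step 4 is at least
$$\sum_k2^{-k}M_kY_k/Q.$$
This is a linear combination of independent signs, with mean $Q$ and with squared coefficients summing to at most $1$. By Hoeffding's inequality, it is at least $Q/2$ except with probability $e^{-Q^2/8}$.

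Theorem 4.2 and the proof of Theorem 5.1 give $1/\Gamma_d\lesssim N_m^\uparrow$. For large $C$ we therefore have $Q^2\ge128\ln n$, and $\mu_i-t$ is accepted. The output then lies in $[\mu_i-t,\mu_i]$, and the total failure probability is below $0.1$. ■
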